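\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{\textsc{Curvature Obstructions and Euclidean Embeddings for the Entropy Gradient Flow of Reversible Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

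\begin{document}
\maketitle

\begin{abstract}
\noindent
An irreducible, reversible Markov Chain on $n\ge3$ states is the gradient flow of its relative entropy for many Riemannian metrics. We ask how flat such a metric can be. For a Chain on a star whose center has small invariant mass $\eps$, we show that \emph{every} $C^2$ metric with this property has Ricci curvature at most $-(1/16-o(1))(n-2)/\eps$ at some point and in some direction. In particular, no smooth change of variables turns this Chain into the Euclidean gradient flow of its entropy in $\R^{n-1}$. One more dimension suffices: on any compact set of strictly positive distributions, every irreducible, reversible Chain becomes the Euclidean gradient flow of its entropy after a smooth embedding in $\R^n$. If only the direction of steepest descent is required, and not the speed, then $\R^{n-1}$ suffices on the whole open simplex.
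\end{abstract}

\noindent{\it Keywords and Phrases:} Markov Chain; Relative Entropy; Gradient Flow; Steepest Descent; Flat Metric.

\noindent{\it AMS 2020 Subject Classifications:} 60J27; 53C21; 37C10; 35A10.

\section{Introduction and Summary}

The time-marginals of a finite, irreducible, reversible \textsc{Markov} Chain form a gradient flow of the relative entropy. This discrete counterpart of the theorem of \textsc{Jordan, Kinderlehrer \& Otto} (1998) is due to \textsc{Maas} (2011) and \textsc{Mielke} (2011).

\textsc{Karatzas, Maas \& Schachermayer} (2020), henceforth [KMS], compare the entropy with the variance. For the variance, a single \textsc{Hilbert} norm serves as the metric. For the entropy they prove steepest descent in a flat metric that is chosen anew at each instant, and they observe that the underlying Riemannian metric is in general not flat. In the same subsection 8.3, however, they exhibit a second metric with the same descent property. Since the metric is not unique, one may ask whether a better choice would be flat, so that their Euclidean picture for the variance would extend to the entropy. We give three answers, for Chains on $n\ge 3$ states.

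\begin{enumerate}
\item[(i)] \emph{For the gradient flow, curvature cannot always be avoided.} Consider the Chain \eqref{star} on a star whose center has invariant mass $\eps$. Every $C^2$ metric in which it is the gradient flow of the entropy has \textsc{Ricci} curvature at most $-(1/16-o(1))(n-2)/\eps$ somewhere, as $\eps\downarrow0$. We find the exact asymptotic constant along the segments of trajectory where the obstruction arises (Theorem \ref{main}).

\item[(ii)] \emph{One additional dimension removes the obstruction.} On each compact subset of the open simplex, every irreducible, reversible Chain is the Euclidean gradient flow of its entropy after a smooth embedding in $\R^n$ (Theorem \ref{embed}). By (i), the dimension $n$ is optimal.

\item[(iii)] \emph{For steepest descent alone there is no obstruction.} Each such Chain has one flat metric on the whole open simplex which serves for all times and all initial distributions (Theorem \ref{steep}).
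\end{enumerate}

The two properties studied in [KMS], steepest descent and gradient flow, thus have different geometric content. Statement (i) also contrasts with diffusions in Euclidean space, whose \textsc{Wasserstein} geometry has nonnegative sectional curvature (\textsc{Otto} (2001)). Throughout, ``curvature'' means the ordinary curvature of a metric on the simplex. It does not refer to the entropic \textsc{Ricci} curvature of the Chain.

The closest earlier work concerns existence and non-uniqueness of the metric. \textsc{Dietert} (2015) shows that the metric is determined at equilibrium but at no other point. He also obtains a flat metric, at the price of replacing the entropy by a quadratic functional. \textsc{B\'arta, Chill \& Fa\v{s}angov\'a} (2012) and \textsc{Brooks \& Maas} (2022) construct metrics for a given flow and a given functional, without prescribing their curvature. \textsc{Li} (2025) computes the curvature of the metrics of \textsc{Maas}, in particular on a three-point path. We know of no earlier curvature bound that applies to all metrics at once.

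As for (ii), a Riemannian gradient flow can be made Euclidean by embedding its metric isometrically, as in \textsc{Kurdyka, Mostowski \& Parusi\'nski} (2000). The general smooth embedding theorem of \textsc{Nash} (1956) uses a dimension of order $n^2$, while those of \textsc{Nash} (1954) and \textsc{Kuiper} (1955) reach low codimension with maps that are only $C^1$. We borrow from the latter the idea of corrugation.

\smallskip
\noindent{\it Preview:} Section \ref{sec2} fixes the setting, which covers general analytic convex entropies. The curvature bound is proved in Section \ref{sec3}. Section \ref{sec4} constructs flat coordinates near equilibrium and deduces (iii). Section \ref{sec5} continues these coordinates with the help of one more dimension.

\section{The Setting}\label{sec2}

Let $\cS$ have $n\ge3$ elements and put $d=n-1$. We consider irreducible transition rates $\kappa(x,y)$ on $\cS$, with generator $\cK f(x)=\sum_y\kappa(x,y)[f(y)-f(x)]$ and invariant distribution $Q=(q(x))_{x\in\cS}$. \emph{The detailed-balance conditions $q(x)\kappa(x,y)=q(y)\kappa(y,x)$ are in force throughout.}

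A strictly positive distribution is described by its likelihood ratio with respect to $Q$, a point of
\[
\cL=\Big\{\ell:\cS\to(0,\infty)\ :\ \sum_x q(x)\ell(x)=1\Big\}.
\]
The likelihood ratios of the time-marginals satisfy $\partial_t\ell_t=\cK\ell_t$ and converge to the equilibrium $\one$. We denote by $D$ the vector field $D(\ell)=-\cK\ell$.

Let $\Phi:(0,\infty)\to\R$ be \emph{real-analytic} with $\Phi''>0$, normalized by $\Phi(1)=\Phi'(1)=0$ and $\Phi''(1)=1$. Write $\varphi=\Phi'$. The $\Phi$-relative entropy and the $\Phi$-\textsc{Fisher} information are
\begin{align*}
H(\ell)&=\sum_x q(x)\,\Phi(\ell(x)),\\
I(\ell)&=\ud H(D)=\frac12\sum_{x,y}q(x)\kappa(x,y)\big[\ell(y)-\ell(x)\big]\big[\varphi(\ell(y))-\varphi(\ell(x))\big].
\end{align*}
Both are positive for $\ell\neq\one$. The classical relative entropy corresponds to $\Phi(\xi)=\xi\log\xi-\xi+1$.

\begin{defn}{\bf Admissible Metrics and Euclidean Realizations:}
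A Riemannian metric $g$ on an open set $\cO\subset\cL$ is \emph{admissible} if the Chain is the gradient flow of $H$ for $g$, that is, if
\begin{equation}\label{adm}
g(D,\cdot\,)=\ud H .
\end{equation}
A \emph{Euclidean realization} in $\R^N$ over $\cO$ consists of a smooth embedding $u:\cO\to\R^N$ and a smooth function $F$ on a neighborhood of $u(\cO)$, such that
\[
F\circ u=H,\qquad\text{and}\qquad \partial_t\,u(\ell_t)=-\nabla F\big(u(\ell_t)\big)\quad\text{along all trajectories in }\cO .
\]
\end{defn}

\begin{lem}\label{real}
A smooth embedding $u$ belongs to a Euclidean realization if, and only if, the pull-back of the Euclidean metric by $u$ is admissible.
\end{lem}

\noindent{\it Proof:} For a realization, $\langle\ud u(D),\ud u(v)\rangle=\ud F(\ud u(v))=\ud H(v)$ for all tangent vectors $v$. Conversely, extend $H\circ u^{-1}$ to a tubular neighborhood of $u(\cO)$ so that it is constant on the normal fibers. On $u(\cO)$ the gradient of this extension is tangent, and \eqref{adm} identifies it with $\ud u(D)$. \qed

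\medskip
The standard admissible metric $g^0$ (see [KMS], subsection 9.3) is given by
\begin{equation}\label{maas}
g^0_\ell(v,v)=\sum_x q(x)v(x)\psi(x),\quad\text{where}\quad
v(x)=\sum_y\kappa(x,y)\,\Theta\big(\ell(x),\ell(y)\big)\big[\psi(x)-\psi(y)\big].
\end{equation}
Here $\Theta(a,b)=(a-b)/(\varphi(a)-\varphi(b))$, extended by continuity to $a=b$.

\subsection{Entropy Coordinates}\label{coord}

For small $h_0>0$, the set $\{H\le h_0\}$ is a small compact neighborhood of $\one$. Since $I>0$, every orbit of $D$ in $\cL\setminus\{\one\}$ meets $\Sigma=\{H=h_0\}$ transversally and exactly once. We assign to $\ell$ its entropy $h$ and the point $z$ where its orbit meets $\Sigma$.

This identifies $\cL\setminus\{\one\}$ analytically with an open subset of $(0,\infty)\times\Sigma$, which contains $(0,h]\times\{z\}$ whenever it contains $(h,z)$. We have $D=I\,\partial_h$, so \eqref{adm} says precisely that
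\begin{equation}\label{split}
g=E^2\,\ud h^2+\mathfrak m_h,\qquad E:=I^{-1/2},
\end{equation}
for some family of metrics $\mathfrak m_h$ on the level sets of $H$. Away from equilibrium this family is arbitrary. Locally, any $d-1$ independent first integrals of $D$ can serve as the coordinates $z$.

\section{Curvature that No Metric Avoids}\label{sec3}

Let $\cS=\{o,1,\dots,n-1\}$ be a star with center $o$. For $0<\eps<1/2$, take the rates
\begin{equation}\label{star}
\kappa(i,o)=\eps,\qquad \kappa(o,i)=\frac{1-\eps}{n-1},\qquad i=1,\dots,n-1,
\end{equation}
with no jumps between leaves. Detailed balance holds, with $q(o)=\eps$ and $q(i)=(1-\eps)/(n-1)$. For $\eps=1/n$ this is the symmetric random walk on the star, and $Q$ is uniform.

Put $\bar\eps=\eps/(1-\eps)$, and let $f$ equal $1$ at the center and $-\bar\eps$ on the leaves. Then $\cK f=-f$. For $R<1/\bar\eps$, the segment
\[
\Gamma_R=\{\one+rf\ :\ 0\le r\le R\}
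\]
is therefore the closure of a trajectory. We write $T$ for its unit tangent vector in a given metric.

We assume in this Section that
\begin{equation}\label{third}
c:=-\Phi'''(1)/4>0 .
\end{equation}
The classical entropy has $c=1/4$. The \textsc{R\'enyi} entropies of [KMS], with $\Phi''(\xi)=\xi^{m-2}$, satisfy \eqref{third} for $1<m<2$. The quantity
\[
\tau_R:=\int_0^R\sqrt{\varphi(1+r)/r}\ \ud r
\]
tends to infinity with $R$, because $\varphi$ is increasing. Whenever $c\,\tau_R>1$, we denote by $\alpha_R$ the unique positive root of $\alpha=c\tanh(\alpha\tau_R)$. Clearly $\alpha_R\uparrow c$ as $R\to\infty$.

\begin{thm}\label{main}{\bf The Best Possible Curvature along $\Gamma_R$:}
Assume \eqref{third} and fix $R$ with $c\,\tau_R>1$. For the Chain \eqref{star} we have, uniformly in $n\ge3$,
\[
\lim_{\eps\downarrow0}\ \sup_g\ \min_{\Gamma_R}\ \frac{\eps}{n-2}\,\Ric_g(T,T)\,=\,-\alpha_R^2\,<\,0 .
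\]
The supremum extends over all admissible $C^2$ metrics on neighborhoods of $\Gamma_R$.
\end{thm}

\begin{cor}\label{noflat}
Consider the classical entropy and the Chain \eqref{star}.
\begin{enumerate}
\item[(a)] There is an absolute constant $\eps_0>0$ such that, for $n\ge3$ and $\eps\le\eps_0$, no admissible $C^2$ metric on a neighborhood of $\Gamma_6$ has nonnegative \textsc{Ricci} curvature. In particular, there is no Euclidean realization in $\R^{n-1}$ over such a neighborhood.
\item[(b)] Every admissible $C^2$ metric on $\cL$ has a unit vector $v$ with $\Ric(v,v)\le-(1/16-o(1))(n-2)/\eps$. The term $o(1)$ tends to zero with $\eps$, uniformly in $n$ and in the metric.
\end{enumerate}
\end{cor}

\noindent{\it Proof:} The inequality $\log(1+r)>2r/(2+r)$ gives $\tau_6>\int_0^6\sqrt{2/(2+r)}\,\ud r=4$, so the Theorem applies with $R=6$. A realization in $\R^{n-1}$ would induce a flat admissible metric. For (b), let $R\to\infty$. \qed

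\medskip
The likelihood ratios on $\Gamma_6$ are at most $7$, and their entropy is $O(\eps)$. For the symmetric walk on the star, (b) gives curvature at most $-(1/16-o(1))\,n^2$.

\subsection{A Differential Inequality for the Transversal Volume}

The proof is a volume comparison in the manner of \textsc{Bishop}. It rests on a special feature of $\Gamma_R$: there, the restriction of $I$ to each level set of $H$ has a critical point. Its Hessian at that point does not depend on the unknown metric.

Put $k=n-2$. Let $e_1,\dots,e_k$ be an orthonormal basis, in $\mathbb L^2(Q)$, of the functions with mean zero that vanish at $o$. They satisfy $\cK e_i=-\eps e_i$. In the coordinates $\ell=\one+rf+\sum_i y_ie_i$ we have
\begin{equation}\label{taylor}
D=r\,\partial_r+\eps\sum_i y_i\,\partial_{y_i},\qquad H=H_0(r)+\tfrac12\,w(r)|y|^2+O(|y|^3),
\end{equation}
where
\[
w(r)=\Phi''(1-\bar\eps r),\qquad r\,\partial_rH_0=\eps J,\qquad J(r):=r\big[\varphi(1+r)-\varphi(1-\bar\eps r)\big].
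\]
We introduce also
\[
j=\frac{J}{r^2},\qquad M=\frac{r\,\partial_rJ}{J}-2\eps,\qquad W=Mw-r\,\partial_rw,\qquad \tau(r)=\int_0^r\sqrt{j}\,.
\]

None of these functions depends on $n$. They are smooth in $(r,\eps)\in[0,R]\times[0,\eps_1]$ for small $\eps_1$, and $j>0$. At $\eps=0$ we have $\tau(R)=\tau_R$ and $W=M=1+r\Phi''(1+r)/\varphi(1+r)>1$. We take $\eps_1$ so small that $M$ and $W$ remain positive.

\emph{For functions on $\Gamma_R$, a prime will denote differentiation with respect to $\tau$.} For such a function $\beta$ we set
\[
\cR[\beta]=\frac{(M+W)(\beta-1)+M-W}{2J}-\frac{2\beta'}{\sqrt J}\,.
\]

Given an admissible $C^2$ metric $g$, consider along $\Gamma_R$ the matrix $G$ and the positive $C^2$ function $b$ defined by
\[
G_{il}=\eps\, g(\partial_{y_i},\partial_{y_l}),\qquad b=(\det G)^{1/(2k)}.
\]
Differentiating $g(D,\partial_{y_l})=\partial_{y_l}H$ with respect to $y_i$ at $\one$ shows that $G(0)$ is the identity. Hence $b(0)=1$.

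\begin{lem}\label{riccati}
For $0<r\le R$ we have
\begin{equation}\label{ineq}
b''+\frac{\eps}{k}\Ric(T,T)\,b\ \le\ \eps\,\cR[b]-\frac{\eps\,W\,(b-1)^2}{2Jb}\,.
\end{equation}
Equality holds if $G$ is a multiple of the identity all along $\Gamma_R$.
\end{lem}

\noindent{\it Proof:} We use \eqref{split} with the first integrals $z_i=y_i/r^{\eps}$. Let $A$ and $\Delta$ be the shape operator and the Laplacian of the level sets of $H$. The formula for the variation of mean curvature under normal motion with speed $E$ (\textsc{Huisken \& Polden} (1999), Theorem 3.2) reads
\begin{equation}\label{var}
T(\tr A)+|A|^2+\Ric(T,T)=-\frac{\Delta E}{E},\qquad\text{where}\quad \tr A=T\log\sqrt{\det\mathfrak m_h}\,.
\end{equation}

We start with the right-hand side. On the level set through $(r,0)$, parametrized by $y$, the first coordinate equals $r-rw|y|^2/(2\eps J)+O(|y|^3)$. From \eqref{taylor},
\[
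I=\eps J+\tfrac12\big(r\,\partial_rw+2\eps w\big)|y|^2+O(|y|^3).
\]
The restriction of $I$ to this level set is therefore $\eps J(r)-\frac12W(r)|y|^2+O(|y|^3)$. As $y=0$ is a critical point, no derivative of the metric enters the Laplacian there, and
\[
-\frac{\Delta E}{E}=\frac{\Delta I}{2I}=-\frac{W}{2J}\,\tr G^{-1}\ \le\ -\frac{kW}{2Jb^2}\,.
\]
The last step is the inequality between arithmetic and geometric means.

We turn to the left-hand side. On $\Gamma_R$ we have $g(r\partial_r,r\partial_r)=\eps J$, so arc length equals $\sqrt\eps\,\tau$. Moreover $\partial_{z_i}=r^\eps\partial_{y_i}$ there, which gives $\tr A=k\,T\log B$ with $B=r^\eps b$. Using $|A|^2\ge(\tr A)^2/k$ in \eqref{var}, we obtain
\begin{equation}\label{B}
\frac{B''}{B}+\frac{\eps}{k}\Ric(T,T)\ \le\ -\frac{\eps W}{2Jb^2}\,.
\end{equation}
Now $r'=r/\sqrt J$ yields
\[
r^{-\eps}B''=b''+\frac{2\eps\, b'}{\sqrt J}-\frac{\eps Mb}{2J}\,.
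\]
Multiply \eqref{B} by $b$ and use $1/b=2-b+(b-1)^2/b$ to arrive at \eqref{ineq}. If $G$ is scalar along $\Gamma_R$, then so is $A$, and both inequalities used are equalities. \qed

\begin{lem}\label{sing}
Put $c_\eps=c\,(1-2\eps)/\sqrt{1-\eps}$. There is a constant $C=C(\Phi,R)$ such that, for $\eps\le\eps_1$ and every $C^2$ function $\beta$ on $[0,\tau(R)]$ with $\beta(0)=1$,
\[
\Big|\,\cR[\beta]+\frac{2\eps}{\tau}\big(\beta'(0)+c_\eps\big)\Big|\ \le\ C\,\|\beta\|_{C^2}.
\]
\end{lem}

\noindent{\it Proof:} The following expansions are uniform in $\eps$. Since $j(0)=1/(1-\eps)$, we have
\[
r=\sqrt{1-\eps}\ \tau+O(\tau^2),\qquad \sqrt J=\tau+O(\tau^2),\qquad M=2-2\eps+O(\tau).
\]
Both $w-1$ and $r\,\partial_rw$ equal $4c\eps\tau/\sqrt{1-\eps}+O(\tau^2)$. It follows that
\[
M+W=4-4\eps+O(\tau),\qquad M-W=r\,\partial_rw-M(w-1)=-4\eps c_\eps\tau+O(\tau^2).
\]
The coefficient of $1/\tau$ in $\cR[\beta]$ is thus $(2-2\eps)\beta'(0)-2\eps c_\eps-2\beta'(0)$. The remainder is bounded as claimed, by \textsc{Taylor}'s formula. \qed

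\subsection{The Proof of Theorem \ref{main}}

All smallness conditions on $\eps$ below depend only on $\Phi$, $R$ and $\alpha$.

\smallskip
\noindent{\it The obstruction.} Fix $0<\alpha<\alpha_R$, and suppose that an admissible $C^2$ metric satisfies $\eps\Ric(T,T)/k\ge-\alpha^2$ on $\Gamma_R$. Lemma \ref{riccati} gives the linear inequality
\begin{equation}\label{lin}
b''\le\alpha^2b+\eps\,\cR[b].
\end{equation}
Since $b''$ is bounded near $\tau=0$, Lemma \ref{sing} forces $b'(0)\le-c_\eps$.

Because $\alpha<\alpha_R$, the function $\cosh(\alpha\tau)-(c/\alpha)\sinh(\alpha\tau)$ is negative at some $\tau_1\in(0,\tau_R)$. We can therefore choose $\delta>0$ so small that the solution of
\[
\beta''=\alpha^2\beta+\delta,\qquad \beta(0)=1,\qquad\beta'(0)=-c+\delta
\]
satisfies $\beta(\tau_1)<0$. For small $\eps$ we have $\tau(R)>\tau_1$ and $\beta'(0)>-c_\eps$. By Lemma \ref{sing}, we then have also $\eps\,\cR[\beta]\le C\eps\|\beta\|_{C^2}\le\delta$ for small $\eps$.

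The difference $v=\beta-b$ satisfies $v(0)=0$ and $v'(0)>0$. From \eqref{lin},
\[
r^{-2\eps}\big(r^{2\eps}v'\big)'=v''+\frac{2\eps\,v'}{\sqrt J}\ \ge\ \Big(\alpha^2+\frac{\eps(M+W)}{2J}\Big)v .
\]
Both $v$ and $v'$ are positive for small $\tau>0$, and $r^{2\eps}v'$ cannot decrease while $v\ge0$. Hence $v$ stays positive on $(0,\tau_1]$. This gives $b(\tau_1)<\beta(\tau_1)<0$, contradicting the positivity of $b$.

\smallskip
\noindent{\it Sharpness.} Fix $\alpha>\alpha_R$ and set $\beta=\cosh(\alpha\tau)-(c_\eps/\alpha)\sinh(\alpha\tau)$. For small $\eps$, this function is bounded below on $[0,\tau(R)]$ by a positive constant independent of $\eps$.

On $\Gamma_R$, all edges carry the same weight $\Theta=1/((1-\eps)j)$ in \eqref{maas}. So the matrix $G$ of the metric $g^0$ is $(1-\eps)j$ times the identity. A \textsc{Taylor} expansion gives $(1-\eps)j=1-2c_\eps\tau+O(\tau^2)$, which agrees with $\beta^2$ to first order. Consequently
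\[
g=g^0+\frac{\beta^2-(1-\eps)j}{\eps r^2}\,\sum_i\big(r\,\ud y_i-\eps y_i\,\ud r\big)^2
\]
is smooth on a neighborhood of $\Gamma_R$, including the equilibrium.

The added one-forms vanish on $D$, so $g$ satisfies \eqref{adm}. On $\Gamma_R$ the vector $\partial_r$ keeps its length and is orthogonal to the $\partial_{y_i}$, while $G$ becomes $\beta^2$ times the identity. Thus $g$ is positive definite near $\Gamma_R$, and \eqref{ineq} holds as an equality with $b=\beta$. Its right-hand side is $O(\eps)$, by Lemma \ref{sing} and the boundedness of $(\beta-1)^2/J$. We conclude that $\eps\Ric(T,T)/k=-\alpha^2+O(\eps)$ on $\Gamma_R$. Letting $\alpha$ tend to $\alpha_R$ in both parts completes the proof. \qed

\section{Flat Coordinates and Steepest Descent}\label{sec4}

We return to a general reversible Chain and drop the assumption \eqref{third}. Both of our constructions start from a flat admissible metric near equilibrium. We obtain it by \textsc{Poincar\'e}'s method for normal forms.

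Let $\lambda_1,\dots,\lambda_d>0$ be the nonzero eigenvalues of $-\cK$, with eigenfunctions $f_1,\dots,f_d$ orthonormal in $\mathbb L^2(Q)$. In the coordinates $\ell=\one+\sum_i\sqrt{\lambda_i}\,x_if_i$ we have
\[
D=\sum_i\lambda_ix_i\,\partial_i,\qquad H=\frac12\sum_i\lambda_ix_i^2+O(|x|^3).
\]

\begin{prop}\label{local}
Let $\gamma$ be an analytic Riemannian metric near $0\in\R^d$, with $\gamma_{il}(0)=\delta_{il}$. There is an analytic map $u(x)=x+O(|x|^2)$, defined near $0$, such that the pull-back $u^*\gamma$ is admissible.
\end{prop}

In particular, the obstruction of Theorem \ref{main} cannot be detected by a computation at equilibrium. The equations to be solved are
\begin{equation}\label{pde}
\sum_{i,l}\gamma_{il}(u)\,(Du_i)\,\partial_ju_l=\partial_jH,\qquad j=1,\dots,d .
\end{equation}
For Euclidean $\gamma$, the linearization of the left-hand side at $u(x)=x$ is
\[
(Lv)_j=Dv_j+\sum_i\lambda_ix_i\,\partial_jv_i .
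\]
Let $\mathcal A$ be the \textsc{Banach} algebra of power series in $x$ with absolutely summable coefficients. Let $\mathcal Y\subset\mathcal A^d$ consist of the series without constant and linear terms. Let $\mathcal X$ be the space of $v\in\mathcal Y$ whose coefficients remain summable after multiplication by their degree, with the corresponding norm.

\begin{lem}\label{nores}{\bf Absence of Resonances:}
The operator $L:\mathcal X\to\mathcal Y$ is an isomorphism.
\end{lem}

\noindent{\it Proof:} Boundedness is clear. For a multi-index $\nu$ with $|\nu|\ge3$, consider the block of vectors with components $v_i=a_i\,x^\nu/x_i$ for $\nu_i\ge1$, and $v_i=0$ otherwise. Each vector monomial of degree at least two lies in exactly one block. Below, all indices range over the support of $\nu$. The operator $L$ preserves the block and acts on it by
\begin{equation}\label{block}
(La)_j=(\mu-2\lambda_j)\,a_j+\nu_jS,\qquad \mu=\sum_i\nu_i\lambda_i,\quad S=\sum_i\lambda_ia_i .
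\end{equation}
Since $|\nu|\ge3$, at most one index $i_0$ satisfies $2\lambda_{i_0}\ge\mu$, and such an index has $\nu_{i_0}=1$.

Suppose $La=0$. If $S=0$, then $a_j=0$ for all $j\neq i_0$, and $S=0$ gives $a=0$. If $S\neq0$, then none of the numbers $\mu-2\lambda_j$ vanishes, and solving \eqref{block} for the $a_j$ yields
\begin{equation}\label{secular}
1+\sum_j\frac{\nu_j\lambda_j}{\mu-2\lambda_j}=0 .
\end{equation}
Thus $i_0$ exists, and $s:=\sum_{j\ne i_0}\nu_j\lambda_j<\mu/2$. We have $\lambda_j<s$ for $j\ne i_0$, again because $|\nu|\ge3$. Therefore
\[
1+\frac{\lambda_{i_0}}{\mu-2\lambda_{i_0}}=-\frac{s}{\mu-2s},\qquad\text{whereas}\qquad
\sum_{j\ne i_0}\frac{\nu_j\lambda_j}{\mu-2\lambda_j}<\frac{s}{\mu-2s}.
\]
This contradicts \eqref{secular}. Hence $L$ is invertible on every block.

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest of the $\lambda_i$. All but finitely many blocks have $\mu\ge4\lambda_+$. For these, $\mu-2\lambda_j\ge\mu/2$, and $La=p$ implies
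\[
S\,\Big(1+\sum_j\frac{\nu_j\lambda_j}{\mu-2\lambda_j}\Big)=\sum_j\frac{\lambda_jp_j}{\mu-2\lambda_j}\,.
\]
So $|S|\le2\lambda_+|p|_1/\mu$. Inserting this in \eqref{block} and using $\mu\ge\lambda_-|\nu|$, we obtain
\[
|\nu|\,|a|_1\le\frac{2}{\lambda_-}\Big(1+\frac{2\lambda_+}{\lambda_-}\Big)|p|_1 .
\]
Thus $L^{-1}:\mathcal Y\to\mathcal X$ is bounded. \qed

\medskip
\noindent{\it Proof of Proposition \ref{local}:} For $t\in\R$ and $v\in\mathcal X$, put $u=x+v$ and
\[
\mathcal F_j(t,v)=\sum_{i,l}\gamma_{il}(tu)\,(Du_i)\,\partial_ju_l-t^{-1}(\partial_jH)(tx),
\]
where the last term is read as $\lambda_jx_j$ at $t=0$. The operators $D$ and $\partial_j$ are bounded from $\mathcal X$ to $\mathcal A^d$, and $\mathcal F$ has no constant or linear terms in $x$. So $\mathcal F$ is an analytic map from a neighborhood of $(0,0)$ into $\mathcal Y$.

We have $\mathcal F(0,0)=0$ and $\partial_v\mathcal F(0,0)=L$. By Lemma \ref{nores} and the implicit function theorem, $\mathcal F(t,v)=0$ has a solution for some $t>0$. The map $x\mapsto t\,u(x/t)$ then solves \eqref{pde} near $0$. \qed

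\subsection{One Flat Metric for All Times}

We denote by $u^0$ the chart that Proposition \ref{local} provides for the Euclidean metric $\gamma$.

\begin{thm}\label{steep}{\bf Steepest Descent in Global Flat Coordinates:}
In the setting of Section \ref{sec2}, there exist a smooth diffeomorphism $U$ of $\cL$ onto an open subset of $\R^{n-1}$, a smooth and uniformly convex function $F$ on $\R^{n-1}$, and a smooth function $\rho>0$ on $\cL$ with $\rho=1$ near $\one$, such that
\[
F\circ U=H,\qquad \partial_t\,U(\ell_t)=-\rho(\ell_t)\,\nabla F\big(U(\ell_t)\big)\quad\text{along all trajectories.}
\]
\end{thm}

\noindent{\it Proof:} We have $H\circ(u^0)^{-1}(x)=\frac12\sum_i\lambda_ix_i^2+O(|x|^3)$. Multiplying the remainder by a cutoff at a sufficiently small scale, we obtain a smooth, uniformly convex $F$ on $\R^d$ which agrees with $H\circ(u^0)^{-1}$ on an open ball around $0$. Choose $h_0$ so small that $u^0$ maps $\{H\le h_0\}$ onto $\{F\le h_0\}$ within this ball. There, $u^0$ carries $D$ to $\nabla F$.

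The construction of subsection \ref{coord}, applied to $F$ and $\nabla F$, identifies $\R^d\setminus\{0\}$ with all of $(0,\infty)\times u^0(\Sigma)$. In these two systems of coordinates, define $U(h,z)=(h,u^0(z))$, and set $U(\one)=0$. This map agrees with $u^0$ on $\{H\le h_0\}$, so it is a diffeomorphism onto an open set. It satisfies $F\circ U=H$, and it carries $D=I\,\partial_h$ to $\rho\,\nabla F$ with $\rho=I/|\nabla F\circ U|^2$. \qed

\medskip
By \textsc{Cauchy--Schwarz}, every nonconstant curve of time-marginals is thus of steepest descent in the sense of [KMS], at every instant, for the single distance $|U(\ell_1)-U(\ell_2)|$. Corollary \ref{noflat} shows that the factor $\rho$ cannot be removed in general.

\section{One More Dimension Suffices}\label{sec5}

\begin{thm}\label{embed}{\bf Euclidean Gradient Flow in $\R^n$:}
In the setting of Section \ref{sec2}, every compact set $\mathcal C\subset\cL$ has a neighborhood over which the Chain admits a Euclidean realization in $\R^n$.
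\end{thm}

For example, given $t_0>0$, the set $\mathcal C=e^{t_0\cK}\,\overline{\cL}$ is compact in $\cL$. One realization then describes the time-marginals at all times $t\ge t_0$, whatever the initial distribution. Together with Theorem \ref{main}, we obtain the exact dimension.

\begin{cor}
Let $n\ge3$ and $\Phi'''(1)<0$. The least $N$ such that every irreducible, reversible Chain on $n$ states has Euclidean realizations in $\R^N$ around all compact subsets of $\cL$ is $N=n$.
\end{cor}

By \eqref{split} and Lemma \ref{real}, we must move the image of $\Sigma$ orthogonally to itself with the prescribed speed $E$. In $\R^{n-1}$ this determines the motion, which may break down. In $\R^n$ there is a plane of normal directions. We let the direction alternate rapidly between almost vertically up and almost vertically down. The level set then travels at the right speed, but hardly changes its position or shape.

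\medskip
We use the \textsc{Cauchy--Kovalevskaya} theorem in the following form, which requires only continuity in time (\textsc{Nagumo} (1942); see also \textsc{Nishida} (1977)). Coordinate vectors are measured in the maximum norm.

\begin{quote}
Let $\mathcal G(t,z,Z,P)$ be continuous and bounded by $C$ for $t\in[0,t_1]$ and complex $|z|<4$, $|Z|<1$, $|P|<1$, and holomorphic in $(z,Z,P)$. There is $t_*>0$, depending only on $C$ and the dimensions, such that the problem
\[
\partial_tZ=\mathcal G(t,z,Z,\partial_zZ),\qquad Z(0,\cdot\,)=0
\]
has a solution for $0\le t\le\min(t_1,t_*)$ and $|z|<3$. This solution is $C^1$ in $t$ and holomorphic in $z$, and satisfies $|Z|<1$, $|\partial_zZ|<1$. Solutions holomorphic in $z$ are locally unique.
\end{quote}

\subsection{The Proof of Theorem \ref{embed}}

\noindent{\it Step 1: The equation.} Take $h_0$ as in the proof of Theorem \ref{steep}, so that $u^0(\{H\le h_0\})$ is a convex body $\mathcal B\subset\R^d$. Let $\sigma=u^0|_\Sigma$ parametrize its boundary, with outer unit normal $\mathbf n(z)$. We regard $\R^d$ as the horizontal hyperplane of $\R^n$, with vertical unit vector $\mathbf e$.

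Let $\theta(h)\in(-\pi/2,\pi/2)$ be a smooth function that vanishes near $h_0$, and put
\[
a(h,z)=\cos\theta(h)\,\mathbf n(z)+\sin\theta(h)\,\mathbf e .
\]
We shall solve
\begin{equation}\label{motion}
\partial_hu=E\,\frac{\Pi a}{\langle\Pi a,\Pi a\rangle^{1/2}},\qquad u(h_0,\cdot\,)=\sigma,
\end{equation}
where $\Pi$ is the orthogonal projection onto the normal space of the immersion $u(h,\cdot\,)$. A solution has $\partial_hu\perp\partial_zu$, and $\partial_hu$ has length $E$. It is therefore an immersion whose induced metric is of the form \eqref{split}. For $h$ near $h_0$, the map $u^0$ is a solution.

By compactness, we can cover $\mathcal C\cap\{H\ge h_0\}$ by finitely many \emph{small boxes} $[h_0,h_1)\times\{|z|<1\}$. Each box has its own height $h_1$ and its own analytic chart of $\Sigma$. After rescaling the charts, we may require that $E$, $\partial_hE$, $\sigma$, its first two derivatives, $\mathbf n$, and the inverse $(\sigma^{ij})$ of the \textsc{Gram} matrix of the $\partial_i\sigma$ all have bounded holomorphic extensions to the polydisc $|z|<5$, for $h\in[h_0,h_1]$. Constants below depend on this cover, but \emph{not on $\theta$}.

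Given $\eta>0$, we choose $\theta$ so that, up to the largest of the heights $h_1$,
\begin{equation}\label{weak}
\Big|\int_{h_0}^h\cos\theta\,\Big|+\Big|\int_{h_0}^h\sin\theta\,\Big|\le\eta^3 .
\end{equation}
For instance, take $\theta(h)=\chi(\omega(h-h_0))\arctan(\omega\sin\omega h)$ with $\omega$ large. Here $\chi$ is smooth with values in $[0,1]$, vanishes on $[0,1]$, and equals $1$ on $[2,\infty)$.

\smallskip
\noindent{\it Step 2: Existence over a whole box.} Write
\[
u=\sigma+\sum_iX_i\,\partial_i\sigma+Y_1\,\mathbf n+Y_2\,\mathbf e .
\]
Since $a$ is a unit vector normal to $\sigma$, the right-hand side of \eqref{motion} equals
\[
E\,\Big[a-\sum_{i,j}\sigma^{ij}\big\langle a,\partial_i(u-\sigma)\big\rangle\,\partial_j\sigma+O\big(|\partial_z(u-\sigma)|^2\big)\Big].
\]
Moreover,
\[
\big\langle a,\partial_i(u-\sigma)\big\rangle=\cos\theta\,\Big(\partial_iY_1+\sum_jX_j\langle\mathbf n,\partial_i\partial_j\sigma\rangle\Big)+\sin\theta\,\partial_iY_2 .
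\]
Hence \eqref{motion} takes the form
\begin{equation}\label{XY}
\partial_hX=\mathsf A X+\mathsf B\,\partial_zY+\mathsf R_1,\qquad
\partial_hY=E\,(\cos\theta,\sin\theta)+\mathsf R_2 ,
\end{equation}
with zero initial data. The matrices $\mathsf A(h,z)$ and $\mathsf B(h,z)$ are bounded and holomorphic in $z$. The remainders $\mathsf R_1,\mathsf R_2$ are holomorphic in $z$ and in the jet $(X,Y,\partial_zX,\partial_zY)$ near zero, and are bounded by a constant times the squared norm of this jet.

The only derivative in the linear part of \eqref{XY} is $\partial_zY$, and it appears only in the equation for $X$. This triangular structure allows us to scale $X$ and $Y$ differently. Define $\Lambda$ and $Y^0$ by
\[
\partial_h\Lambda=\mathsf A\Lambda,\quad\Lambda(h_0,\cdot\,)=\mathrm{Id},\qquad\qquad Y^0=\int_{h_0}^hE\,(\cos\theta,\sin\theta).
\]
The \textsc{Gronwall} and \textsc{Cauchy} estimates bound $\Lambda$, $\Lambda^{-1}$ and $\partial_z\Lambda$ on $|z|<4$. Integration by parts, \eqref{weak} and the \textsc{Cauchy} estimate give $|Y^0|+|\partial_zY^0|=O(\eta^3)$ there. Substitute
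\[
X=\eta^2\Lambda\widetilde X,\qquad Y=Y^0+\eta^3\,\widetilde Y,\qquad Z=(\widetilde X,\widetilde Y).
\]
For $|Z|<1$ and $|\partial_zZ|<1$, the jet is $O(\eta^2)$ and $\partial_zY=O(\eta^3)$. The system \eqref{XY} becomes
\[
\partial_h\widetilde X=\eta^{-2}\Lambda^{-1}\big(\mathsf B\,\partial_zY+\mathsf R_1\big)=O(\eta),\qquad
\partial_h\widetilde Y=\eta^{-3}\,\mathsf R_2=O(\eta).
\]

In the time variable $t=\eta(h-h_0)$ this system satisfies the hypotheses of the quoted theorem, with $C$ independent of $\eta$. So for small $\eta$ it has a solution on the entire \emph{large box} $[h_0,h_1]\times\{|z|<3\}$, and
\begin{equation}\label{close}
|u-\sigma|+|\partial_z(u-\sigma)|=O(\eta^2).
\end{equation}
The solution is real for real $z$, by uniqueness. It is smooth in $(h,z)$, by \textsc{Cauchy}'s formula and repeated differentiation of the equation.

Equation \eqref{motion} does not depend on the chart. By uniqueness, the solutions agree where large boxes overlap, and they agree with $u^0$ for $h$ near $h_0$. Let $\cO$ be the union of $\{H<h_0\}$ and the small boxes. This is an open neighborhood of $\mathcal C$, and we have obtained a smooth immersion $u:\cO\to\R^n$ whose induced metric is admissible.

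\smallskip
\noindent{\it Step 3: The immersion is an embedding.} Let $p$ be the horizontal projection of $u$. We use tubular coordinates $\sigma(y)+\zeta\,\mathbf n(y)$ near $\partial\mathcal B$, with $y\in\Sigma$. By \eqref{close}, for small $\eta$ the $y$-coordinate of $p(h,\cdot\,)$ is $C^1$-close to the identity in each large box. It is thus injective there, and its range contains $\{|y|\le2\}$. Over this set, $p(h,\cdot\,)$ parametrizes a graph $\zeta=\psi(h,y)$ of small slope, with $\psi(h_0,\cdot\,)=0$.

By \eqref{motion}, $\partial_hu$ is a positive multiple of $a$ plus a vector tangent to $u(h,\cdot\,)$. Hence $\partial_hp$ is a positive multiple of $\cos\theta\,\mathbf n(z)$ plus a vector tangent to the graph. We have $\cos\theta>0$, and for small $\eta$ the vector $\mathbf n(z)$ crosses the graph toward increasing $\zeta$. Therefore $\partial_h\psi>0$. In particular, $p$ is a local diffeomorphism on $\cO$, and it maps points with $h>h_0$ outside $\mathcal B$.

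Suppose now that $p(h',z')=p(h,z)$ for two points of $\cO$ with $h_0\le h'\le h$. By \eqref{close}, $z'$ is close to $z$. So $(h',z')$ lies in the large box belonging to a small box that contains $(h,z)$. The strict monotonicity of $\psi$ gives $h'=h$, and then $z'=z$. Thus $p$ is a diffeomorphism of $\cO$ onto an open subset of $\R^d$, and $u$ embeds $\cO$ as a graph over that set. Lemma \ref{real} completes the proof. \qed

\begin{rem}{\it Scope of the results.}
Detailed balance cannot be dropped from Theorem \ref{embed}: an admissible $C^1$ metric near $\one$ for the classical entropy forces it (\textsc{Dietert} (2015), Theorem 1.2). The embedding depends on $\mathcal C$, and we do not know whether one realization in $\R^n$ can cover all of $\cL$. No convexity is asserted for the function $F$ of this Section. Finally, the proof of Theorem \ref{main} uses the regularity of the metric at $\one$, and says nothing about metrics that are singular there.
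\end{rem}

\section*{Bibliography}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

\textsc{B\'arta, T., Chill, R. \& Fa\v{s}angov\'a, E.} (2012) Every ordinary differential equation with a strict Lyapunov function is a gradient system. {\it Monatshefte f\"ur Mathematik} {\bf 166}, 57--72.

\textsc{Brooks, M. \& Maas, J.} (2022) Characterisation of gradient flows for a given functional. arXiv:2209.11149.

\textsc{Dietert, H.} (2015) Characterisation of gradient flows on finite state Markov chains. {\it Electronic Communications in Probability} {\bf 20}, no.~29, 1--8.

\textsc{Huisken, G. \& Polden, A.} (1999) Geometric evolution equations for hypersurfaces. {\it Lecture Notes in Mathematics} {\bf 1713}, 45--84. Springer-Verlag, Berlin.

\textsc{Jordan, R., Kinderlehrer, D. \& Otto, F.} (1998) The variational formulation of the Fokker--Planck equation. {\it SIAM Journal on Mathematical Analysis} {\bf 29}, 1--17.

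\textsc{Karatzas, I., Maas, J. \& Schachermayer, W.} (2020) Trajectorial dissipation and gradient flow for the relative entropy in Markov chains. arXiv:2005.14177.

\textsc{Kuiper, N.H.} (1955) On $C^1$-isometric imbeddings, I. {\it Indagationes Mathematicae} {\bf 17}, 545--556.

\textsc{Kurdyka, K., Mostowski, T. \& Parusi\'nski, A.} (2000) Proof of the gradient conjecture of R.~Thom. {\it Annals of Mathematics} {\bf 152}, 763--792.

\textsc{Li, W.} (2025) Geometric calculations on probability manifolds from reciprocal relations in Master equations. arXiv:2504.19368.

\textsc{Maas, J.} (2011) Gradient flows of the entropy for finite Markov chains. {\it Journal of Functional Analysis} {\bf 261}, 2250--2292.

\textsc{Mielke, A.} (2011) A gradient structure for reaction-diffusion systems and for energy-drift-diffusion systems. {\it Nonlinearity} {\bf 24}, 1329--1346.

\textsc{Nagumo, M.} (1942) \"Uber das Anfangswertproblem partieller Differentialgleichungen. {\it Japanese Journal of Mathematics} {\bf 18}, 41--47.

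\textsc{Nash, J.} (1954) $C^1$ isometric imbeddings. {\it Annals of Mathematics} {\bf 60}, 383--396.

\textsc{Nash, J.} (1956) The imbedding problem for Riemannian manifolds. {\it Annals of Mathematics} {\bf 63}, 20--63.

\textsc{Nishida, T.} (1977) A note on a theorem of Nirenberg. {\it Journal of Differential Geometry} {\bf 12}, 629--633.

\textsc{Otto, F.} (2001) The geometry of dissipative evolution equations: the porous medium equation. {\it Communications in Partial Differential Equations} {\bf 26}, 101--174.

\endgroup
\end{document}
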